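\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,dsfont}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\Z}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathds 1}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\DES}{\mathrm{DES}}
\newcommand{\WR}{\mathrm{WR}}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\Cov}{\mathrm{Cov}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

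\title{Model Aggregation for Risk Vectors:\\ A Disjoint Expected Shortfall and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mao, Wang and Wu characterized the Value-at-Risk and the Expected Shortfall through equivalence in model aggregation: the worst-case risk over a polytope of models equals the least risk of a model that dominates the polytope. We determine what remains of this result for vectors of $d\ge2$ losses. Our risk measures are real-valued functionals of distributions with finite means, translation invariant in each component. None of them has the equivalence property for any preorder between the multivariate and the marginal first-order dominance. For the multivariate increasing convex order, the positively homogeneous and lower semicontinuous ones that have it form a $d$-parameter family. Each member is the largest sum of the conditional means of the components over disjoint events of prescribed probabilities. Weakening the order, as far as the marginal increasing convex order, yields no further solutions, and the order that compares all long-only portfolios has none. Each member of the family has an explicit comonotonic robust model. In contrast to dimension one, no rule for selecting a dominating model is exact for two members.
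\end{abstract}

\section{Introduction}

A risk manager who holds several plausible models of a loss can be prudent in two ways. She can report the largest risk among the models, or she can build one model that stochastically dominates all of them and report its risk. \citet{MWW} call these the worst-case risk (WR) approach and the model aggregation (MA) approach. The second delivers a distribution that can be simulated and reused, but it may overstate the risk.

For a single loss, \citet[Theorem 6]{MWW} identify when there is no overstatement. Consider real-valued risk measures on distributions with finite mean that are translation invariant, positively homogeneous and lower semicontinuous. Under first-order dominance, WR and MA agree on all polytopes of models exactly for the Value-at-Risk (VaR). Under the increasing convex order, they agree exactly for the Expected Shortfall (ES). In each case one robust model works at all confidence levels.

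Losses of different entities or in different currencies often cannot be netted, and must be modeled as a vector. In their concluding section, \citet{MWW} suggest that the theory extends to this setting through multivariate stochastic orders. The usual multivariate orders lack suprema \citep{KKO77,MS06}, but this alone settles nothing, since one can still minimize the risk over all dominating models. We therefore ask three questions.
\begin{enumerate}[Q1.]
\item Is there a risk measure for vectors for which MA and WR agree?
\item Which risk measures have this property, and how does the answer depend on the order?
\item Can one robust model still serve several such risk measures?
\end{enumerate}

We answer them for scalar risk measures that are translation invariant in each component. The setting is described in Sections \ref{sec:pre} and \ref{sec:MA}, where we also see that the ES of the total loss and the sum of the marginal ES both fail by a factor of at least $d$.

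Section \ref{sec:DES} answers Q1 with the functional
$$
\DES_p(X)=\max\Big\{\sum_{j=1}^d\E[X_j\mid B_j]:\ B_1,\dots,B_d\mbox{ disjoint},\ \p(B_j)=p_j\Big\},
$$
where $p_j>0$ and $p_1+\dots+p_d<1$. We call it the disjoint Expected Shortfall. Under the increasing convex order, its WR and MA values agree on every convex set of models with uniformly integrable positive parts. The MA value is attained by a model supported on a half-line.

Section \ref{sec:char} contains the main result and answers Q2. For $d\ge2$, the VaR half of the univariate theorem has no counterpart. This holds for every preorder between the multivariate and the marginal first-order dominance, and it needs neither homogeneity nor continuity. The ES half does have a counterpart: under the multivariate increasing convex order, the four axioms of the univariate theorem characterize $\DES_p$. No other solution appears for any preorder between this order and its marginal version. For $d\ge2$, no solution is left if such a preorder ranks comonotonicity as the worst dependence.

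Section \ref{sec:share} answers Q3 in the negative. For $d\ge2$, a rule that selects a dominating model can be exact on all polytopes for at most one $\DES_p$. Section \ref{sec:end} concludes, and the proofs are in the appendices.

\section{Preliminaries and notation}\label{sec:pre}

Let $\M^d$ be the set of distributions on $\R^d$ with finite means, and let $[d]=\{1,\dots,d\}$. We write $e_j$ for the unit vectors, $\one$ for the vector of ones, and $|\lambda|=\one^\top\lambda$ for $\lambda\ge0$. Inequalities between vectors are componentwise. A \emph{polytope} is the set of all mixtures of a nonempty finite subset of $\M^d$.

We identify random vectors with their distributions when applying an order or a risk measure. Since only distributions matter, we assume that a uniform variable independent of the random objects already introduced is always available. Events may depend on this variable.

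\subsection{Stochastic orders}

For integrable random vectors $X$ and $Y$, write
\begin{enumerate}[(a)]
\item $X\preceq_1Y$ if $\E[u(X)]\le\E[u(Y)]$ for all bounded, measurable and increasing $u$;
\item $X\preceq_2Y$ if $\E[u(X)]\le\E[u(Y)]$ for all increasing convex $u$.
\end{enumerate}
We will often use the following consequence of Jensen's inequality:
\begin{equation}\label{eq:jensen}
X\le\E[Y\mid\mathcal A]\mbox{ for some $\sigma$-field }\mathcal A\quad\Longrightarrow\quad X\preceq_2Y.
\end{equation}
The \emph{marginal order} $X\preceq_i^{\rm m}Y$ means that $X_j\preceq_iY_j$ for all $j\in[d]$. The \emph{portfolio order} $X\preceq_i^{\rm p}Y$ means that $w^\top X\preceq_iw^\top Y$ for all $w\ge0$.

\begin{definition}
For $i\in\{1,2\}$, a preorder $\preceq$ on $\M^d$ is of \emph{type $i$} if
$$X\preceq_iY\quad\Longrightarrow\quad X\preceq Y\quad\Longrightarrow\quad X\preceq_i^{\rm m}Y.$$
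\end{definition}

The orders $\preceq_i$, $\preceq_i^{\rm p}$ and $\preceq_i^{\rm m}$ are of type $i$. The two orthant orders, oriented so that larger losses dominate, are of type 1. See \citet{MS02} for background.

\subsection{Risk measures}

For a univariate loss $\xi$ and $\alpha\in(0,1)$, let $\VaR_\alpha(\xi)$ be the left $\alpha$-quantile and let $\ES_\alpha(\xi)=\max\{\E[\xi\mid B]:\p(B)=1-\alpha\}$. We use the following properties of a mapping $\rho:\M^d\to\R$.
\begin{itemize}
\item[] \emph{Translation invariance}: $\rho(X+c)=\rho(X)+\one^\top c$ for all $c\in\R^d$.
\item[] \emph{Positive homogeneity}: $\rho(tX)=t\rho(X)$ for all $t>0$.
\item[] \emph{Lower semicontinuity}: $\rho(X)\le\liminf_n\rho(X^n)$ if $X^n\to X$ in distribution.
\item[] \emph{$\preceq$-consistency}: $\rho(X)\le\rho(Y)$ if $X\preceq Y$.
\end{itemize}
Translation invariance says that a sure loss of one unit in any component costs one unit of capital. It is the standard axiom for scalar risk measures of portfolio vectors \citep{BR06}. Other positive unit prices reduce to this case by rescaling the components.

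\section{MA approach for risk vectors}\label{sec:MA}

Fix a preorder $\preceq$ and a nonempty set $\F\subseteq\M^d$. A distribution $G\in\M^d$ is an \emph{upper bound} of $\F$ if $F\preceq G$ for all $F\in\F$. Put
$$
\rho^{\WR}(\F)=\sup_{F\in\F}\rho(F),\qquad
\rho^{\MA}(\F)=\inf\{\rho(G):G\mbox{ is an upper bound of }\F\}.
$$
The second formula is the one proposed by \citet[Remark EC.1]{MWW} for sets without a supremum. If $\rho$ is $\preceq$-consistent, then $\rho^{\WR}\le\rho^{\MA}$, and $\rho^{\MA}(\F)$ is the risk of the supremum whenever a supremum exists. We call an upper bound $G$ \emph{exact} for $\rho$ if $\rho(G)=\rho^{\WR}(\F)$. Equivalence in model aggregation for convex polytopes now reads as follows.
\begin{itemize}
\item[] \emph{$\preceq$-cEMA}: $\rho^{\MA}(\F)=\rho^{\WR}(\F)$ for every polytope $\F$.
\end{itemize}
Applied to singletons, $\preceq$-cEMA gives $\preceq$-consistency. The two obvious extensions of ES do not satisfy it.

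\begin{example}
Let $d\ge2$, and let $\preceq$ be of either type.

First take $\rho(X)=\ES_\alpha(\one^\top X)$ and $\F=\conv\{\delta_{e_1},\dots,\delta_{e_d}\}$. The total loss is always one, so $\rho^{\WR}(\F)=1$. Every upper bound has mean at least $\one$, so $\rho^{\MA}(\F)\ge d$.

Next take $\rho(X)=\sum_j\ES_\alpha(X_j)$, and let $\F$ be generated by the distributions of $\id_Ce_j$, $j\in[d]$, where $\p(C)=1-\alpha$. Under mixture weights $\lambda$ we have $\ES_\alpha(X_j)=\lambda_j$. Again $\rho^{\WR}(\F)=1$ and $\rho^{\MA}(\F)\ge d$.
\end{example}

\section{Disjoint ES in robust risk evaluation}\label{sec:DES}

\subsection{Definition and basic properties}

Let $P_d=\{p\in(0,1)^d:|p|<1\}$. For $p\in P_d$, define the \emph{disjoint Expected Shortfall} by
\begin{equation}\label{eq:DES}
\DES_p(X)=\sup\Big\{\sum_{j=1}^d\E[X_j\mid B_j]:\ B_1,\dots,B_d\mbox{ disjoint},\ \p(B_j)=p_j\Big\}.
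\end{equation}
Each component is stressed on its own event, and no scenario is used twice. For $d=1$ we have $\DES_p=\ES_{1-p}$. Write $u_p(x)=\max_{j\in[d]}(x_j)_+/p_j$.

\begin{proposition}\label{prop:dual}
For $p\in P_d$, the supremum in \eqref{eq:DES} is attained, and
\begin{equation}\label{eq:RU}
\DES_p(X)=\min_{c\in\R^d}\big\{\one^\top c+\E[u_p(X-c)]\big\}.
\end{equation}
Moreover, $\DES_p$ is translation invariant, positively homogeneous, subadditive, lower semicontinuous and $\preceq_2$-consistent.
\end{proposition}

For $d=1$, \eqref{eq:RU} is the formula of \citet{RU02}. Applying their formula along the lines $c+\R p$ gives a capital interpretation:
\begin{equation}\label{eq:capital}
\DES_p(X)=\min\Big\{\one^\top c:\ \ES_{1-|p|}\Big(\max_{j\in[d]}\frac{X_j-c_j}{p_j}\Big)\le0\Big\}.
\end{equation}
Thus $\DES_p$ is the least total capital that makes the largest scaled deficit acceptable for ES.

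\begin{remark}
The functional $\DES_p$ belongs to known general classes. It is a maximal correlation risk measure \citep{R06,EGH12} whose baseline distribution sits on the points $0,e_1/p_1,\dots,e_d/p_d$, and \eqref{eq:RU} is an instance of optimal transport duality. By \eqref{eq:capital}, it is also a systemic risk measure of the kind studied by \citet{BFFM19}. The constraint in \eqref{eq:capital} is the one used by \citet{CSST10} to approximate joint chance constraints. Our contribution is to show that model aggregation is exact for this family and singles it out.
\end{remark}

\subsection{Constructing the robust model}

We say that $\F$ has \emph{uniformly integrable positive parts} if $\sup_{F\in\F}\E^F[(X_j-t)_+]\to0$ as $t\to\infty$ for each $j$. Every polytope has this property.

\begin{theorem}\label{th:exact}
Let $p\in P_d$, and let $\F\subseteq\M^d$ be nonempty and convex with uniformly integrable positive parts. For the order $\preceq_2$,
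\begin{equation}\label{eq:minimax}
\DES_p^{\MA}(\F)=\DES_p^{\WR}(\F)=\min_{c\in\R^d}\Big\{\one^\top c+\sup_{F\in\F}\E^F[u_p(X-c)]\Big\}.
\end{equation}
Let $c^*$ be a minimizer, and let $M^*$ follow the univariate $\preceq_2$-supremum of the distributions of $u_p(X-c^*)$ over $\F$. Then $c^*+M^*p$ is an exact upper bound of $\F$.
\end{theorem}

The robust model is comonotonic, and it takes one convex minimization and one univariate aggregation to compute. For a polytope of finitely supported distributions, \eqref{eq:minimax} is a linear program.

\subsection{Wasserstein and mean-covariance uncertainty}

Both kinds of uncertainty treated by \citet{MWW} lead to closed forms.

\begin{proposition}\label{prop:sets}
Let $p\in P_d$, and use the order $\preceq_2$.
\begin{enumerate}[(a)]
\item Let $k\in(1,\infty)$, $l=k/(k-1)$, $a\in[1,\infty]$ and $\varepsilon\ge0$. If $\F$ is the $k$-Wasserstein ball of radius $\varepsilon$ for the norm $\|\cdot\|_a$, centered at $F_0$ with finite $k$th moments, then
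$$\DES_p^{\MA}(\F)=\DES_p^{\WR}(\F)=\DES_p(F_0)+\varepsilon\Big(\sum_{j=1}^dp_j^{1-l}\Big)^{1/l}.$$
\item If $\F$ consists of all distributions with mean $\mu$ and a given positive definite covariance matrix $\Sigma$, then, with $\Gamma=\mathrm{diag}(1/p_1,\dots,1/p_d)-\one\one^\top$,
$$\DES_p^{\MA}(\F)=\DES_p^{\WR}(\F)=\one^\top\mu+\mathrm{tr}\big[(\Gamma^{1/2}\Sigma\Gamma^{1/2})^{1/2}\big].$$
\end{enumerate}
\end{proposition}

\section{Characterization of multivariate risk measures by cEMA}\label{sec:char}

The main result shows that the construction above has no alternative.

\begin{theorem}\label{th:main}
Let $\rho:\M^d\to\R$.
\begin{enumerate}[(a)]
\item Let $d\ge2$, and let $\preceq$ be of type 1. If $\rho$ is translation invariant, then it does not satisfy $\preceq$-cEMA. The property already fails on a polytope generated by at most two distributions.
\item Let $d\ge1$, and let $\preceq$ be of type 2. Then $\rho$ satisfies translation invariance, positive homogeneity, lower semicontinuity and $\preceq$-cEMA if and only if $\rho$ is $\preceq$-consistent and $\rho=\DES_p$ for some $p\in P_d$. In particular, for the order $\preceq_2$ the four properties characterize the family $\{\DES_p:p\in P_d\}$.
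\end{enumerate}
\end{theorem}

Convexity of $\rho$ is not assumed. The parameter $p$ is recovered from $\rho$ as follows. Let each component lose one unit on its own event, the events being disjoint. Then $p$ is the smallest vector of event probabilities for which $\rho$ charges the full amount $d$.

Part (b) has an economic consequence. Let $C_1,\dots,C_d$ be disjoint events of a common probability $r\in(0,\min_jp_j]$. Taking $B_j\supseteq C_j$ in \eqref{eq:DES} and $c=0$ in \eqref{eq:RU} gives
\begin{equation}\label{eq:dep}
\DES_p(p_1\id_{C_1},\dots,p_d\id_{C_d})\ge dr,\qquad \DES_p(\id_{C_1}p)\le r.
\end{equation}
The second vector is the comonotonic rearrangement of the first. Hence $\DES_p$ can charge $d$ times as much for losses that occur separately as for the same losses occurring together. Combining \eqref{eq:dep} with Theorem \ref{th:main} (b) gives the following.

\begin{corollary}\label{cor:dep}
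Let $d\ge2$, and let $\preceq$ be a preorder of type 2 in which every random vector is dominated by its comonotonic rearrangement. Then no $\rho:\M^d\to\R$ satisfies translation invariance, positive homogeneity, lower semicontinuity and $\preceq$-cEMA.
\end{corollary}

The corollary applies to $\preceq_2^{\rm m}$. It also applies to the portfolio order $\preceq_2^{\rm p}$, because a sum with given marginals is largest in convex order when its terms are comonotonic \citep{MN79}.

\begin{remark}
For $d=1$, part (b) is Theorem 6 (b) of \citet{MWW}, the closest earlier result. We borrow from their proof the device of putting an atom far to the left in order to restrict the relevant mixture weights. Their argument otherwise relies on explicit suprema and on a quantile representation of $\rho$. Our proof uses neither.
\end{remark}

\begin{remark}
Later work has studied max-stability, which asks for equivalence without taking convex hulls. \citet{CMWW} treat univariate first-order dominance without translation invariance. \citet{KZ} represent monotone functions with countably upward directed sublevel sets on general preordered spaces. Even the univariate ES is not max-stable \citep[Example 1]{MWW}, so these results do not describe cEMA. A different obstruction to multivariate extensions is due to \citet{AF24}, who show that convex, lower semicontinuous vector-valued risk measures ignore dependence.
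\end{remark}

\begin{remark}\label{rem:diag}
In part (a), translation invariance cannot be weakened to shifts $c\in\R\one$. The mapping $\rho(X)=d\,\VaR_\alpha(\max_jX_j)$ has the weaker property and satisfies $\preceq_1$-cEMA. Indeed, if $M$ follows the $\preceq_1$-supremum of the distributions of $\max_jX_j$ over a polytope, then $M\one$ is an exact upper bound.
\end{remark}

\section{Robust models shared by several risk measures}\label{sec:share}

In dimension one, the supremum of a polytope is exact for $\ES_\alpha$ at every level $\alpha$. The model in Theorem \ref{th:exact} depends on $p$. The next result shows that this cannot be avoided, even for proportional parameters and even if only the marginals have to dominate.

\begin{theorem}\label{th:share}
Let $d\ge2$, and let $\preceq$ be of type 2.
\begin{enumerate}[(a)]
\item For distinct $p,q\in P_d$, there is a polytope generated by $d$ distributions that has no upper bound exact for both $\DES_p$ and $\DES_q$.
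\item Suppose that a rule assigns an upper bound to every polytope. Among the $\preceq$-consistent, translation invariant, positively homogeneous and lower semicontinuous mappings $\M^d\to\R$, there is at most one for which all the assigned upper bounds are exact.
\end{enumerate}
\end{theorem}

By Theorem \ref{th:exact}, the bound in (b) is attained for $\preceq_2$.

\section{Concluding remarks}\label{sec:end}

For scalar risk measures that are translation invariant in each of $d\ge2$ components, our results can be summarized in three points.
\begin{enumerate}
\item Equivalence of MA and WR on all polytopes is impossible for orders of type 1.
\item It is possible for the increasing convex order. Under positive homogeneity and lower semicontinuity, it holds exactly for the disjoint ES.
\item It comes at a price. The risk measure is not averse to comonotonicity, and the robust model must be tailored to its parameter.
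\end{enumerate}

Three settings are not covered. The first consists of orders that are of neither type, such as the increasing directionally convex order. The second consists of set-valued risk measures and of markets in which losses can be partly netted. The third is the weaker translation invariance of Remark \ref{rem:diag}, under which solutions exist for $\preceq_1$ but have not been classified here.

\begin{thebibliography}{99}\small

\bibitem[Ararat and Feinstein(2024)]{AF24}
Ararat, \c{C}. and Feinstein, Z. (2024). On the separability of vector-valued risk measures. \emph{SIAM Journal on Financial Mathematics}, 15(4), SC68--SC79.

\bibitem[Biagini et al.(2019)]{BFFM19}
Biagini, F., Fouque, J.-P., Frittelli, M. and Meyer-Brandis, T. (2019). A unified approach to systemic risk measures via acceptance sets. \emph{Mathematical Finance}, 29(1), 329--367.

\bibitem[Burgert and R\"uschendorf(2006)]{BR06}
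Burgert, C. and R\"uschendorf, L. (2006). Consistent risk measures for portfolio vectors. \emph{Insurance: Mathematics and Economics}, 38(2), 289--297.

\bibitem[Chambers et al.(2024)]{CMWW}
Chambers, C., Miller, A., Wang, R. and Wu, Q. (2024). Max- and min-stability under first-order stochastic dominance. arXiv:2403.13138.

\bibitem[Chen et al.(2010)]{CSST10}
Chen, W., Sim, M., Sun, J. and Teo, C.-P. (2010). From CVaR to uncertainty set: Implications in joint chance-constrained optimization. \emph{Operations Research}, 58(2), 470--485.

\bibitem[Ekeland et al.(2012)]{EGH12}
Ekeland, I., Galichon, A. and Henry, M. (2012). Comonotonic measures of multivariate risks. \emph{Mathematical Finance}, 22(1), 109--132.

\bibitem[Kamae et al.(1977)]{KKO77}
Kamae, T., Krengel, U. and O'Brien, G. L. (1977). Stochastic inequalities on partially ordered spaces. \emph{Annals of Probability}, 5(6), 899--912.

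\bibitem[Kupper and Zapata(2024)]{KZ}
Kupper, M. and Zapata, J. M. (2024). Maxitive functions with respect to general orders. arXiv:2403.06613.

\bibitem[Mao et al.(2022)]{MWW}
Mao, T., Wang, R. and Wu, Q. (2022). Model aggregation for risk evaluation and robust optimization. arXiv:2201.06370. Statement numbers refer to the revised version.

\bibitem[Meilijson and N\'adas(1979)]{MN79}
Meilijson, I. and N\'adas, A. (1979). Convex majorization with an application to the length of critical paths. \emph{Journal of Applied Probability}, 16(3), 671--677.

\bibitem[M\"uller and Scarsini(2006)]{MS06}
M\"uller, A. and Scarsini, M. (2006). Stochastic order relations and lattices of probability measures. \emph{SIAM Journal on Optimization}, 16(4), 1024--1043.

\bibitem[M\"uller and Stoyan(2002)]{MS02}
M\"uller, A. and Stoyan, D. (2002). \emph{Comparison Methods for Stochastic Models and Risks}. Wiley.

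\bibitem[Olkin and Pukelsheim(1982)]{OP82}
Olkin, I. and Pukelsheim, F. (1982). The distance between two random vectors with given dispersion matrices. \emph{Linear Algebra and its Applications}, 48, 257--263.

\bibitem[Rockafellar and Uryasev(2002)]{RU02}
Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. \emph{Journal of Banking and Finance}, 26(7), 1443--1471.

\bibitem[R\"uschendorf(2006)]{R06}
R\"uschendorf, L. (2006). Law invariant convex risk measures for portfolio vectors. \emph{Statistics and Decisions}, 24(1), 97--108.

\bibitem[Shapiro et al.(2021)]{SDR21}
Shapiro, A., Dentcheva, D. and Ruszczy\'nski, A. (2021). \emph{Lectures on Stochastic Programming: Modeling and Theory}. Third edition. SIAM.

\bibitem[Sion(1958)]{S58}
Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8(1), 171--176.

\end{thebibliography}

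\appendix
\begin{center}{\Large\bf Technical Appendices}\end{center}

\section{Proofs for results in Section \ref{sec:DES}}

The proof of Theorem \ref{th:main} has to rule out the boundary case in which all $p_j>0$ and $|p|=1$. In that case we still define $\DES_p$ by \eqref{eq:DES}, and we set $u_p(x)=\max_jx_j/p_j$, without positive parts. We prove \eqref{eq:RU} in both cases.

\begin{proof}[Proof of Proposition \ref{prop:dual}]
Let $\phi(c)=\one^\top c+\E[u_p(X-c)]$. Events as in \eqref{eq:DES} satisfy, almost surely,
\begin{equation}\label{eq:weak}
\sum_j\id_{B_j}\frac{X_j-c_j}{p_j}\le u_p(X-c).
\end{equation}
Taking expectations gives $\DES_p(X)\le\phi(c)$.

By Jensen's inequality, $\phi(c)\ge\one^\top\E[X]+g_p(c-\E[X])$, where
$$
g_p(c)=\one^\top c+u_p(-c)=\sum_j\big(c_j+p_ju_p(-c)\big)+(1-|p|)u_p(-c).
$$
Each of the $d+1$ terms on the right is nonnegative, and $g_p$ is continuous and positively homogeneous. If $|p|<1$, then $g_p$ vanishes only at $0$, so $g_p$ and $\phi$ are coercive. If $|p|=1$, then $g_p$ vanishes only on $\R p$, and $\phi$ is invariant under shifts in that direction. In both cases $\phi$ has a minimizer $c$.

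For a convex Lipschitz function $u$, every subgradient of $y\mapsto\E[u(X+y)]$ is the expectation of a measurable selection from $\partial u(X+y)$ \citep[see][]{SDR21}. Hence $0\in\partial\phi(c)$ yields random probability weights on the linear pieces of $u_p$ that are active at $X-c$, such that the piece $x_j/p_j$ has expected weight $p_j$. Draw a piece according to these weights, and let $B_j$ be the event that $x_j/p_j$ is drawn. These events are admissible and give equality in \eqref{eq:weak}. This proves \eqref{eq:RU} and attainment.

Now let $|p|<1$. Since $u_p$ is increasing and sublinear, all the listed properties except lower semicontinuity follow from \eqref{eq:RU}. Suppose that $X^n\to X$ in distribution. We may assume that $\DES_p(X^n)$ tends to its lower limit and is bounded above. Let $c^n$ be minimizers in \eqref{eq:RU}, and fix $\beta\in(|p|,1)$. By tightness there is $x\in\R^d$ with $\p(X^n\ge x)\ge\beta$ for all $n$. Therefore
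$$
\DES_p(X^n)\ge\one^\top c^n+\beta u_p(x-c^n)=\one^\top x+g_{p/\beta}(c^n-x).
$$
As $g_{p/\beta}$ is coercive, $c^n\to c$ along a subsequence. Since $u_p$ is continuous and nonnegative, Fatou's lemma gives $\lim_n\DES_p(X^n)\ge\phi(c)\ge\DES_p(X)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
Let $\phi(F,c)=\one^\top c+\E^F[u_p(X-c)]$ and $v=\DES_p^{\WR}(\F)\le\sup_F\phi(F,0)<\infty$. The function $\phi$ is affine in $F$, and it is continuous, convex and coercive in $c$. For $F_1,\dots,F_n\in\F$, apply the minimax theorem of \citet{S58}, with $\lambda$ in the compact simplex of mixture weights. By convexity of $\F$,
$$
\min_c\max_i\phi(F_i,c)=\max_\lambda\min_c\phi\Big(\sum_i\lambda_iF_i,c\Big)\le v.
$$
So the compact sets $\{c:\phi(F,c)\le v\}$, $F\in\F$, have the finite intersection property, and they have a common point. Since $\sup_F\phi(F,c)\ge v$ for every $c$, the second equality in \eqref{eq:minimax} follows.

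Let $c^*$ be a minimizer, and let $M_F=u_p(X-c^*)$ for $X\sim F$. These variables are nonnegative and uniformly integrable. Thus $\pi(t)=\sup_F\E[(M_F-t)_+]$ is convex and decreasing, tends to $0$ at $+\infty$, and equals $\sup_F\E[M_F]-t$ for $t\le0$. It follows that $\pi(t)=\E[(M^*-t)_+]$ for a variable $M^*\ge0$, whose distribution is the $\preceq_2$-supremum, and that $\E[M^*]=\sup_F\E[M_F]$. For $X\sim F\in\F$,
$$X\le c^*+M_Fp\preceq_2c^*+M^*p.$$
Finally, \eqref{eq:RU} gives $\DES_p(c^*+M^*p)\le\one^\top c^*+\E[M^*]=v$, while every upper bound has risk at least $v$ by consistency.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sets}]
Both sets satisfy the assumptions of Theorem \ref{th:exact}, so it suffices to compute the WR values.

(a) The ball consists of the distributions of $X+Z$ with $X\sim F_0$ and $\E[\|Z\|_a^k]\le\varepsilon^k$. For events as in \eqref{eq:DES}, let $N=\sum_j\id_{B_j}/p_j$. H\"older's inequality gives
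$$\sum_j\E[Z_j\mid B_j]\le\E[N\|Z\|_a]\le\varepsilon\,\E[N^l]^{1/l}=\varepsilon\Big(\sum_jp_j^{1-l}\Big)^{1/l}.$$
This gives the upper bound. To attain it, take events optimal for $X$, and let $Z$ be the nonnegative multiple of $\sum_jp_j^{1-l}\id_{B_j}e_j$ with $\E[\|Z\|_a^k]=\varepsilon^k$.

(b) The vector $Y=(\id_{B_j}/p_j)_{j\in[d]}$ has mean $\one$ and covariance matrix $\Gamma$, which is positive definite because $|p|<1$. We have $\sum_j\E[X_j\mid B_j]=\one^\top\mu+\E[(X-\mu)^\top(Y-\one)]$. Put $S=(\Gamma^{1/2}\Sigma\Gamma^{1/2})^{1/2}$. The expected inner product of centered vectors with covariance matrices $\Sigma$ and $\Gamma$ is at most $\mathrm{tr}\,S$ \citep{OP82}. This value is attained by $X=\mu+\Gamma^{-1/2}S\Gamma^{-1/2}(Y-\one)$, whose covariance matrix is $\Sigma$.
\end{proof}

\section{Proofs for results in Section \ref{sec:char}}

\subsection{Orders of type 1}

\begin{proof}[Proof of Theorem \ref{th:main} (a)]
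Suppose that $\rho$ is translation invariant and that $\rho^{\MA}=\rho^{\WR}$ on all polytopes generated by at most two distributions. Then $\rho$ is $\preceq_1$-consistent. By subtracting a constant, we may assume that $\rho(0)=0$.

Let $\xi$ be standard exponential and let $K=\rho(\xi\one)\ge0$. Fix $L>K$ and put $\eta=e^{-L}$. If $\p(B)\le\eta$, then $L\id_B\one\preceq_1\xi\one$, and so $\rho(L\id_B\one)\le K$. For disjoint events $A$ and $B$ with probabilities $a$ and $b$, write $X^{a,b}=L(\id_Ae_1+\id_Be_2)$. Define
$$D=\{(a,b):a,b\ge0,\ a+b\le1,\ \rho(X^{a,b})>L+K\}.$$
Since $X^{a,b}\le Le_1+L\id_B\one$ and $X^{a,b}\le Le_2+L\id_A\one$, every $(a,b)\in D$ satisfies $\min\{a,b\}>\eta$.

Every upper bound of $\conv\{\delta_{Le_1},\delta_{Le_2}\}$ is almost surely at least $L(e_1+e_2)$, so its risk is at least $2L>L+K$. The WR value of this polytope therefore exceeds $L+K$, and $D$ is nonempty.

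Let $m=\inf\{a+2b:(a,b)\in D\}$, and choose $(a,b)\in D$ with $a+2b<m+\eta$. Let $\F$ be generated by the distributions of $X^{a+b,0}$ and $X^{0,b}$. Its members are $X^{a',b'}$ with $a'=t(a+b)$, $b'=(1-t)b$ and $t\in[0,1]$. They satisfy
$$a'+2b'\le\max\{a+b,2b\}=a+2b-\min\{a,b\}<m.$$
Hence $\rho^{\WR}(\F)\le L+K$.

An upper bound $Z$ of $\F$ satisfies $Z\ge0$, $\p(Z_1\ge L)\ge a+b$ and $\p(Z_2\ge L)\ge b$. Choose $B\subseteq\{Z_2\ge L\}$ of probability $b$, and then $A\subseteq\{Z_1\ge L\}\setminus B$ of probability $a$. This gives $Z\ge X^{a,b}$. Hence $\rho^{\MA}(\F)\ge\rho(X^{a,b})>L+K$, a contradiction.
\end{proof}

\subsection{Orders of type 2}

Throughout this subsection, $\rho$ has the four properties of Theorem \ref{th:main} (b) for some preorder of type 2. Positive homogeneity gives $\rho(0)=0$. We use only two consequences of cEMA: $\rho$ is $\preceq_2$-consistent, and every polytope $\F$ satisfies
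\begin{equation}\label{eq:W}
\inf\{\rho(Z):F\preceq_2^{\rm m}Z\mbox{ for all }F\in\F\}\le\rho^{\WR}(\F).
\end{equation}
There is a constant $K>0$ such that, for all $X$,
\begin{equation}\label{eq:K}
\rho(X)\le K\sum_j\E[(X_j)_+].
\end{equation}
Otherwise, monotonicity and homogeneity would give $X^n\ge0$ with $\one^\top\E[X^n]=2^{-n}$ and $\rho(X^n)\ge n$. The integrable vector $\sum_nX^n$ would then have infinite risk.

For $\lambda\ge0$ with $|\lambda|\le1$, let $I_\lambda=(\id_{B_1},\dots,\id_{B_d})$, where the events are disjoint and $\p(B_j)=\lambda_j$. Put
$$f(\lambda)=\rho(I_\lambda)\in[0,d],\qquad D=\{\lambda:f(\lambda)=d\}.$$
Lemma \ref{lem:lower} bounds $\rho$ from below by a disjoint ES. Lemmas \ref{lem:test} and \ref{lem:sharp} bound the WR value of a family of test polytopes. Lemma \ref{lem:rare} turns this into an upper bound on $\rho$.

\begin{lemma}\label{lem:lower}
If $\lambda^n\to\lambda$ and $f(\lambda^n)\to d$, then $\lambda\in D$ and $\lambda\ge\one/K$. The set $D$ is nonempty and compact, and $\rho\ge\DES_\lambda$ for every $\lambda\in D$.
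\end{lemma}

\begin{proof}
Since $I_\lambda\le\one-e_j+\id_{B_j}e_j$, \eqref{eq:K} gives $f(\lambda)\le d-1+K\lambda_j$ for all $\lambda$ and $j$. So the limit in the first statement satisfies $\lambda\ge\one/K$. For each $t\in(0,1)$ we then have $\lambda\ge t\lambda^n$ for large $n$. With an independent uniform variable $U$,
$$tI_{\lambda^n}\preceq_2\id_{\{U\le t\}}I_{\lambda^n}\preceq_1I_\lambda.$$
Thus $f(\lambda)\ge td$ for all $t<1$, and $\lambda\in D$.

A marginal upper bound of $\conv\{\delta_{e_1},\dots,\delta_{e_d}\}$ has mean at least $\one$. By \eqref{eq:jensen}, its risk is at least $d$. So \eqref{eq:W} gives $\sup f=d$, and the first statement shows that $D$ is nonempty and compact.

Let $\lambda\in D$. Given $X$ and disjoint events $B_j$ of probabilities $\lambda_j$, put $x_j=\E[X_j\mid B_j]$. The conditional expectation of $X$ given these events takes finitely many values, so it is at least $x+L(I_\lambda-\one)$ for large $L$. By \eqref{eq:jensen}, $\rho(X)\ge\one^\top x+L(f(\lambda)-d)=\one^\top x$.
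\end{proof}

From now on, fix $p\in D$ with $|p|$ minimal, and write
$$\sigma=|p|\in(0,1],\qquad p_*=\min_jp_j>0.$$
For $x\in\R$ and $L>0$, let $[x]_j^L$ be the vector whose $j$th entry is $x$ and whose other entries are $-L$. For $r\in(0,1)$, let $\F_{r,L}$ be the polytope of all distributions
\begin{equation}\label{eq:test}
\sum_j\lambda_j\,\delta_{[0]_j^L}+\sum_j\nu_j\Big(r\,\delta_{[p_j/r]_j^L}+(1-r)\,\delta_{-L\one}\Big),\qquad\lambda,\nu\ge0,\quad|\lambda|+|\nu|=1.
\end{equation}
Put $V(r)=\inf_{L>0}\rho^{\WR}(\F_{r,L})$. Let $\Z_r$ be the class of finitely valued random vectors $Z$ with $\E[Z]\ge0$ for which there are events $C_1,\dots,C_d$, not necessarily disjoint, such that
$$\p(C_j)=r\quad\mbox{and}\quad\E[Z_j\id_{C_j}]\ge p_j,\qquad j\in[d].$$

\begin{lemma}\label{lem:test}
Let $r\in(0,1)$.
\begin{enumerate}[(i)]
\item We have $0\le\inf_{Z\in\Z_r}\rho(Z)\le V(r)$.
\item Along some sequence of integers $n\to\infty$, there are $X^n$ with distributions in $\F_{r,n}$ and weights $(\lambda^n,\nu^n)$ such that $\rho(X^n)\ge V(r)-1/n$ and $|\nu^n|\to m$, where
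$$\frac{V(r)}K\le m\le\frac{1-\sigma}{1-r}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A marginal upper bound $Z$ of $\F_{r,L}$ satisfies $\E[Z_j]\ge0$ and $\ES_{1-r}(Z_j)\ge p_j/r$. So suitable events $C_j$ exist. The conditional expectation of $Z$ given these events lies in $\Z_r$, and its risk is at most $\rho(Z)$. Now \eqref{eq:W} gives the second inequality. The first follows from $\rho(Z)\ge\rho(\E[Z])\ge0$.

(ii) Let $X$ have the distribution \eqref{eq:test}. Then \eqref{eq:K} gives $\rho(X)\le K|\nu|$. Also $X\le\one/r+L(I_{\lambda+r\nu}-\one)$, with $B_j=\{X_j\ge0\}$. Hence
$$\rho(X)\le d/r-L\big(d-f(\lambda+r\nu)\big).$$
For $L=n$, choose $X^n$ with $\rho(X^n)\ge V(r)-1/n\ge-1$. The last display forces $f(\lambda^n+r\nu^n)\to d$. Pass to a subsequence along which $(\lambda^n,\nu^n)\to(\lambda,\nu)$, and put $m=|\nu|$. Then $V(r)\le Km$. By Lemma \ref{lem:lower}, $\lambda+r\nu\in D$, and therefore $\sigma\le|\lambda+r\nu|=1-(1-r)m$.
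\end{proof}

Lemma \ref{lem:test} gives $(1-r)V(r)\le K(1-\sigma)$. The central step is to replace $K$ by $1$. It works because an upper bound for a very small $r$ dominates, up to a shift, a magnified copy of the nearly worst mixtures for a fixed $r_0$.

\begin{lemma}\label{lem:sharp}
For all $r\in(0,1)$, we have $(1-r)V(r)\le1-\sigma$.
\end{lemma}

\begin{proof}
For $\sigma=1$ this follows from Lemma \ref{lem:test}. Let $\sigma<1$, and define
$$T=\sup_{r\in(0,1)}\frac{(1-r)V(r)}{1-\sigma}\le K.$$
Suppose that $T>1$. Fix $r_0$ with $T_0=(1-r_0)V(r_0)/(1-\sigma)>1$. Take $X^n$, $\lambda^n$, $\nu^n$ and $m$ from Lemma \ref{lem:test} (ii) applied to $r_0$. Then $m>0$ and $V(r_0)/m\ge T_0$. Let $r>0$ be so small that
\begin{equation}\label{eq:small}
dr<\min\{r_0m,\ (1-r_0)m,\ 1-\sigma,\ p_*\}.
\end{equation}

Take $Z\in\Z_r$ and let $C=\bigcup_jC_j$, so that $\p(C)\le dr$. Define
$$z_j=\min\{0,\E[Z_j\mid C^c]\},\qquad Y=(Z-z)\id_C,\qquad s_j=\E[(Y_j)_+]/p_j.$$
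Since $z_j\le0$, we have $p_js_j\ge\E[Z_j\id_{C_j}]\ge p_j$. Thus $s_*=\min_js_j\ge1$. We also have $p_js_j\ge-z_j$, because $\E[Y_j]=\E[Z_j]-z_j$ whenever $z_j<0$. Averaging $Z$ over $C^c$ and using \eqref{eq:jensen} gives $z+Y\preceq_2Z$. Therefore
\begin{equation}\label{eq:ZY}
\rho(Z)\ge\rho(Y)-\sum_jp_js_j.
\end{equation}
We now bound $\rho(Y)$ from below in two ways.

\emph{First bound: $\rho(Y)\ge s_j$ for every $j$.} Enlarge $\{Y_j>0\}\subseteq C$ by a part of $C^c$ to an event $B_j$ of probability $p_j$. Choose the other events in \eqref{eq:DES} inside $C^c$, where $Y=0$. This is possible because $\p(C)\le p_*$ and $\p(C^c)\ge\sigma$. By Lemma \ref{lem:lower}, $\rho(Y)\ge\DES_p(Y)\ge s_j$.

\emph{Second bound: $\rho(Y)\ge T_0s_*$.} Write $m_n=|\nu^n|$. Take $n$ so large that $Y\ge-n\one$ and \eqref{eq:small} holds with $m_n$ in place of $m$. Let $J$ be independent of $Y$, with $\p(J=j)=\nu_j^n/m_n$. The events $\{J=j,\ Y_j>0\}$ are disjoint subsets of $C$, and the $j$th has probability at most $dr\nu_j^n/m_n\le r_0\nu_j^n$. Enlarge them by parts of $C^c$ to disjoint events $A_j$ of probabilities $r_0\nu_j^n$. In the rest of $C^c$, choose disjoint events $B_j$ of probabilities $\lambda_j^n$. There is enough room, since
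$$r_0m_n+|\lambda^n|=1-(1-r_0)m_n\le\p(C^c).$$
We have $Y=0$ on each $B_j$. When $\nu_j^n>0$, we also have
$$\E[Y_j\mid A_j]=\frac{p_js_j\nu_j^n/m_n}{r_0\nu_j^n}\ge\frac{s_*}{m_n}\cdot\frac{p_j}{r_0}.$$
Realize $X^n$ as $[p_j/r_0]_j^n$ on $A_j$, as $[0]_j^n$ on $B_j$, and as $-n\one$ elsewhere. Since $s_*/m_n\ge1$ and $Y\ge-n\one$, the conditional expectation of $Y$ given these events is at least $(s_*/m_n)X^n$. Hence $\rho(Y)\ge s_*(V(r_0)-1/n)/m_n$. Letting $n\to\infty$ proves the second bound.

Inserting the two bounds into \eqref{eq:ZY} gives
$$
\rho(Z)\ge(1-\sigma)\rho(Y)+\sum_jp_j\big(\rho(Y)-s_j\big)\ge(1-\sigma)T_0+p_*(T_0-1).
$$
Here every term of the sum is nonnegative by the first bound. A term with $s_j=s_*$ is at least $p_*(T_0-1)$ by the second. As $Z\in\Z_r$ was arbitrary, Lemma \ref{lem:test} (i) yields
$$\frac{(1-\sigma)T}{1-r}\ge V(r)\ge(1-\sigma)T_0+p_*(T_0-1).$$
Let $r\to0$, and then vary $r_0$ so that $T_0\to T$. We obtain $p_*(T-1)\le0$, a contradiction.
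\end{proof}

The bound in Lemma \ref{lem:sharp} leaves no slack. It forces nearly optimal elements of $\Z_r$ to lie close to a line in direction $p$, which lets us bound $\rho$ on that line.

\begin{lemma}\label{lem:rare}
If $0<r\le p_1/2$ and $\p(C)=r$, then $\rho(\id_Cp)\le r$.
\end{lemma}

\begin{proof}
Put $\tau=\rho(\id_Cp)/r$ and $\kappa=(1-\sigma)/(1-r)$. Note that $\kappa\in[0,1]$ because $r\le\sigma$.

Take $Z\in\Z_r$. As $\tau$ depends only on $r$, we may let $C$ be the event $C_1$ associated with $Z$. Let $c$ be a minimizer in \eqref{eq:RU} for $Z$, and set
$$M=u_p(Z-c),\qquad R=c+Mp-Z\ge0,\qquad\eta=\one^\top\E[Z+R],\qquad t=\Cov(M,\id_C).$$
Both $\E[Z]$ and $\E[R]$ are nonnegative vectors. By Lemma \ref{lem:lower},
\begin{equation}\label{eq:slack}
\rho(Z)\ge\DES_p(Z)=\one^\top c+\E[M]=\eta+(1-\sigma)\E[M].
\end{equation}
Moreover,
$$p_1t=\E[(Z_1+R_1)\id_C]-r\,\E[Z_1+R_1]\ge p_1-r\eta,$$
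so $t\ge1-\eta/2$. If $\sigma<1$, then $M\ge0$ and hence $t\le(1-r)\E[M]$. If $\sigma=1$, then $\kappa=0$. In both cases \eqref{eq:slack} gives
\begin{equation}\label{eq:one}
\rho(Z)\ge\eta+\kappa(1-\eta/2)\ge\kappa+\eta/2.
\end{equation}

Let $\zeta=(\id_C-r)/(r(1-r))$. Then $\rho(\zeta p)=(\tau-\sigma)/(1-r)$, and this number is nonnegative because $\E[\zeta]=0$. Since $\E[M\mid\id_C]=\E[M]+t\zeta$ and $r\le1/2$,
$$\E[Z\mid\id_C]=\E[Z+R]+t\zeta p-\E[R\mid\id_C]\ge t\zeta p-\E[R]/r.$$
If $\eta<2$, then $t>0$, and \eqref{eq:jensen} gives
\begin{equation}\label{eq:two}
\rho(Z)\ge(1-\eta/2)\,\frac{\tau-\sigma}{1-r}-\frac\eta r.
\end{equation}

By Lemmas \ref{lem:test} and \ref{lem:sharp}, some sequence in $\Z_r$ has $\limsup\rho(Z)\le\kappa$. Along it, $\eta\to0$ by \eqref{eq:one}. Then \eqref{eq:two} gives $(\tau-\sigma)/(1-r)\le\kappa$, that is, $\tau\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} (b)]
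\emph{Necessity.} Let $0\le M\le b$ for a constant $b$, with $\E[M]>0$. Take an event $C$ of probability $r\in(0,\min\{p_1/2,\E[M]/b\}]$. Then $M$ takes values in $[0,\E[M]/r]$, so $M\preceq_2\E[M]\id_C/r$. Lemma \ref{lem:rare} gives
\begin{equation}\label{eq:line}
\rho(Mp)\le\E[M].
\end{equation}
By truncation and lower semicontinuity, \eqref{eq:line} holds for every integrable $M\ge0$.

Suppose that $\sigma=1$, and take events $A_n$ of probability $1-1/n$. The vectors $n(\id_{A_n}-1)p$ tend to $0$ in distribution. By \eqref{eq:line} and translation invariance, their risks are at most $(n-1)-n=-1$. This contradicts lower semicontinuity, so $p\in P_d$.

For all $X$ and $c$ we have $X\le c+u_p(X-c)p$. Thus \eqref{eq:line} gives $\rho(X)\le\one^\top c+\E[u_p(X-c)]$, and \eqref{eq:RU} gives $\rho\le\DES_p$. The reverse inequality is in Lemma \ref{lem:lower}. Finally, $\preceq$-consistency follows from $\preceq$-cEMA.

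\emph{Sufficiency.} Suppose that $\DES_p$ is $\preceq$-consistent. The first three properties hold by Proposition \ref{prop:dual}, and consistency gives $\DES_p^{\WR}\le\DES_p^{\MA}$. The exact $\preceq_2$-upper bound of Theorem \ref{th:exact} is also a $\preceq$-upper bound, so equality holds on every polytope.
\end{proof}

\section{Proofs for results in Section \ref{sec:share}}

\begin{proof}[Proof of Theorem \ref{th:share}]
(a) Choose a vector $b$ with positive entries and $|b|=1$. If $p$ and $q$ are proportional, we also require that $b_j>\max\{p_j,q_j\}$ for all $j$ and that $b\notin\R p$. This is possible because $d\ge2$ and $\max\{|p|,|q|\}<1$.

Let $\xi_j$ be exponential with mean $b_j$, and put $\pi_j(t)=\E[(\xi_j-t)_+]$. Then $\pi_j$ is a convex, decreasing bijection from $\R$ onto $(0,\infty)$, and $\pi_j(t)=b_je^{-t/b_j}$ for $t\ge0$. Define
$$\Psi_p(c)=\one^\top c+\max_j\pi_j(c_j)/p_j,$$
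and define $\Psi_q$ in the same way. Since $\Psi_p(c)\ge\one^\top c+u_p(b-c)=1+g_p(c-b)$, the function $\Psi_p$ is coercive. At any minimizer all the ratios $\pi_j(c_j)/p_j$ are equal, for otherwise some $c_j$ could be lowered without changing the maximum.

Choose $L>0$ such that all minimizers of $\Psi_p$ and $\Psi_q$ are at least $-L\one$. Let $\F$ be generated by the distributions of $[\xi_j]_j^L$, $j\in[d]$. For $c\ge-L\one$ we have $\E[u_p([\xi_j]_j^L-c)]=\pi_j(c_j)/p_j$. Hence $\DES_p^{\WR}(\F)\le\min\Psi_p$, and likewise for $q$.

Suppose that an upper bound $Z$ of $\F$ is exact for both risk measures. Let $c$ be a minimizer in \eqref{eq:RU} for $\DES_p(Z)$, and put $M=u_p(Z-c)$. Marginal dominance gives
\begin{equation}\label{eq:chain}
\E[M]\ge\E[(Z_j-c_j)_+]/p_j\ge\pi_j(c_j)/p_j,\qquad j\in[d].
\end{equation}
It follows that $\min\Psi_p\ge\DES_p(Z)=\one^\top c+\E[M]\ge\Psi_p(c)$. So $c$ minimizes $\Psi_p$, and \eqref{eq:chain} holds with equality for every $j$. Therefore $M=(Z_j-c_j)_+/p_j$ almost surely for every $j$. In particular, $Z\in c+\R p$ almost surely on $\{Z_1>c_1\}$. In the same way, $Z\in c'+\R q$ almost surely on $\{Z_1>c_1'\}$, for a minimizer $c'$ of $\Psi_q$.

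Since $\xi_1\preceq_2Z_1$, the variable $Z_1$ is unbounded above. The two lines thus share infinitely many points and coincide. Hence $q=\theta p$ for some positive $\theta\ne1$, and $c-c'\in\R p$.

We are now in the proportional case, where the minimizers are explicit. We have $c_j=\pi_j^{-1}(p_js)$, where $s>0$ minimizes the convex function $s+\sum_j\pi_j^{-1}(p_js)$. Because $b_j>p_j$ and $|b|=1$, this function equals $s-\log s$ plus a constant near $s=1$. Its unique minimizer is therefore $s=1$, and $c_j=b_j\log(b_j/p_j)$. Likewise $c_j'=b_j\log(b_j/q_j)$. Thus $c-c'=(\log\theta)\,b\notin\R p$, a contradiction.

(b) If $\rho$ is $\preceq$-consistent and all the assigned upper bounds are exact for it, then $\rho$ satisfies $\preceq$-cEMA. With the other three properties, Theorem \ref{th:main} (b) gives $\rho=\DES_p$ for some $p\in P_d$. By part (a), at most one $p$ is possible.
\end{proof}

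\end{document}
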